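\documentclass[a4paper,UKenglish]{lipics-v2021}
\title{Skin in the Game under Off-Chain Pooling in Proof-of-Stake: A Square-Root Law and a Remedy}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Skin in the Game under Off-Chain Pooling}
\authorrunning{Claude}
\Copyright{}
\keywords{proof-of-stake, delegation, liquid staking, bribery, all-pay contests}
\hideLIPIcs
\nolinenumbers

\newcommand{\E}{\mathbb{E}}
\newcommand{\HHI}{\mathrm{HHI}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}
\maketitle

\begin{abstract}
Proof-of-stake systems with delegation rely on operators having skin in the game, measured by the least total pledge of a coalition of pools large enough to attack. A ledger sees how much is pledged, but not whose money it is. We study a game in which staking providers choose, off-chain, how much of their operators' own capital to put at risk. Own capital costs at least $\kappa$ per unit more than outside capital, and outside investors price their losses correctly. A briber, whose positive values have bounded density, sees these choices and buys a cheapest attacking coalition. The reward scheme is arbitrary but cannot condition on the choices.

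Suppose that voting is stake-weighted, pools can be bribed in part, penalties per unit of stake are bounded, providers are small, and the protocol does not pay operators to misbehave. We prove that every Bayesian Nash equilibrium with attack probability bounded below $\kappa$ by a fixed margin has expected skin in the game $O(P\sqrt{\HHI})$. Here $P$ is the active stake and $\HHI$ is the Herfindahl index of the providers. The resulting order $P/\sqrt{k}$ for $k$ equal providers is tight, and we find the exact constant in a symmetric benchmark. The collapse persists, without a rate, for single-pool providers with bounded marginal costs that must be bribed whole. Under any consensus rule with small providers, an equilibrium is attack-free if and only if the protocol offers operators large enough private bounties for betraying their own investors. With a common linear capital cost and sufficient penalties, such bounties are never claimed and secure stake-weighted voting against attackers of bounded value at the least possible capital cost.
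\end{abstract}

\section{Introduction}

Delegation lets the holders of a proof-of-stake (PoS) cryptocurrency contribute to consensus without running a node. It also separates those who sign blocks from those who lose money when the wrong blocks are signed. The usual answer is to have each pool operator put up stake of its own. Kiayias, Koutsoupias, Marmolejo-Coss\'io and Stouka~\cite{kkms} turn this into a design objective. They measure decentralization by the smallest total pledge of a set of pools that holds an $\ell$ fraction of the active stake, and they study how reward schemes trade this quantity against participation and expenditure.

This objective is the price of bribing an attacking coalition only if pledges belong to the operators. Stake pooled off-chain can be presented to the ledger as pledge, and in liquid staking the operators' collateral is set by competing providers. The quantity that matters for security is therefore the outcome of a market. One might expect this market to work, since investors charge more to finance an operator who is cheap to bribe. We show, in a model where they do exactly that, that it fails as ownership becomes dispersed. We determine the rate at which it fails and what a protocol must offer to repair it.

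\subsection{Related Work and Motivation}

The closest work is~\cite{kkms}, which builds on the reward sharing schemes of Br\"unjes et al.~\cite{brunjes} and the decentralization analysis of Ovezik and Kiayias~\cite{ovezik}. It gives sufficient conditions for equilibrium under one family of schemes and explores their trade-offs by simulation. It excludes off-chain pooling and leaves open what happens when several delegation schemes coexist in one system. We study both features through the collateral that the schemes choose. Pool formation is also studied by Kiayias et al.~\cite{oceanic}, and by Gersbach et al.~\cite{gersbach}, whose malicious operators attract delegators with generous returns.

\paragraph*{Liquid Staking and Slashing}
Tzinas and Zindros~\cite{tzinas} identify the principal--agent problem in liquid staking and give an attack that exploits it. A forum post~\cite{post} argues informally that price competition among delegates endangers security. Budish et al.~\cite{budish} determine when slashing can make attacks expensive, and Deb et al.~\cite{deb} argue that slashing forces bribes to be large. Chung and Liu-Zhang~\cite{chung} show how validators can coordinate an attack without risk when slashing depends on the consensus they control. Zhang et al.~\cite{zhang} allocate given capital across slashable positions, and Sokoto et al.~\cite{sokoto} find that Solana delegators respond more to commissions than to reliability. Our negative results hold even though slashing always works and investors are fully attentive. We know of no earlier equilibrium bound on the minimum-pledge objective when collateral is chosen by competing providers.

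\paragraph*{Ideas from Other Settings}
Visible precautions can divert theft to other victims~\cite{shavell}, and small agents underprovide public goods~\cite{mailath}. Our argument that a market without attacks will not pay to prevent them resembles the paradox of Grossman and Stiglitz~\cite{grossman}. With identical providers and a constant attack probability, our game is essentially a multi-prize all-pay auction, and we use the standard construction of its symmetric equilibrium~\cite{barut}. Olszewski and Siegel~\cite{olszewski} describe the limits of large contests with fixed prizes. We need bounds for finite games in which players hold many weighted entries, prizes depend on all bids, and losers are selected by a knapsack problem. Our remedy is a stake-based form of the nonoutsourceable puzzles of Miller et al.~\cite{miller}, and it works for the reason that private benefits force insiders to hold equity in~\cite{holmstrom}. What is new about the remedy is that, in our model, it is necessary.

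\subsection{Overview}

We fix any profile of pools, produced by any reward scheme, and consider the following sequence of events.
\begin{itemize}
\item Each provider chooses a \emph{bond} for each of its pools. The bond is the operator's own money at risk, and outside investors bear the rest of any penalty.
\item With probability $\alpha$ an attacker appears. It bribes a cheapest attacking coalition if its value exceeds the price $D$ of doing so.
\item If the protocol offers a \emph{bounty}, an operator who was not bribed may collect it privately by having its own pool penalized.
\end{itemize}
Each unit of bond costs at least $\kappa$. The attacker sees bonds and the protocol does not. We write $\pi$ for the equilibrium probability of an attack.

\paragraph*{The Square-Root Law}
Consider stake-weighted voting with divisible pools and no bounties, where each pool can lose at most its stake. Our main theorem states that every equilibrium satisfies
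\[
\E D\ \le\ \frac{2\alpha}{\gamma}\,P\sqrt{\HHI}
\]
whenever $\gamma>0$. Here $\gamma$ is $\kappa-\pi$ less a term that bounds the influence of one provider on the attack probability. Two familiar notions of decentralization are thus in conflict: dispersed ownership drives out skin in the game. As providers become small, slashing cannot keep the attack probability appreciably below $\min\{\alpha,\kappa\}$.

The reason is that a bond is worth its cost only if it sends the attacker elsewhere. In a large market almost every pool knows in advance whether it will be targeted. Those that will be targeted post almost nothing, and theirs are the only bonds that count.

\paragraph*{The Remedy}
For any consensus rule with small providers, an attack-free equilibrium exists only if the bounties alone price every attacker out. A protocol in this model must make betrayal by one operator tempting in order to make betrayal by a coalition expensive.

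\subsection{Roadmap of our Results}

Section~\ref{sec:game} defines the game. Section~\ref{sec:any} characterizes attack-free equilibria under arbitrary consensus rules. Section~\ref{sec:sqrt} proves the square-root law and shows that it is tight. Section~\ref{sec:whole} treats an attacker who solves the $0/1$ knapsack problem of~\cite{kkms} exactly. Section~\ref{sec:bounty} analyzes bounties and compares the resulting objectives, and Section~\ref{sec:conclusion} discusses the limits of the model.

\section{The Bonding Game}
\label{sec:game}

For a vector $v$ and a set $A$ we write $v(A)=\sum_{i\in A}v_i$, and $a^+=\max\{a,0\}$.

\paragraph*{The On-Chain Profile}
There are $n$ pools. Pool $i$ has size $\sigma_i>0$, and the active stake is $P=\sigma([n])$. If the pool takes part in an attack it suffers a \emph{penalty} $T_i\ge0$, which may include slashed pledge, slashed delegation and forfeited rewards. We fix $M\ge1$ with $T_i\le M\sigma_i$ for all $i$.

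The protocol may offer a bounty $\phi_i\in[0,T_i]$. An operator who has not taken part in an attack can trigger the penalty $T_i$ on its own pool and receive $\phi_i$ at a fresh address, out of reach of any contract. The conventional case is $\phi=0$.

The pools are partitioned into sets $N_1,\dots,N_k$, one for each provider. A provider may be a liquid staking protocol, an exchange, or an operator with one or many pools. We put
\[
w_j=\sigma(N_j),\qquad \HHI=\sum_j (w_j/P)^2,\qquad \|w\|=P\sqrt{\HHI},\qquad T^*=\max_j T(N_j).
\]
The reward scheme may determine all of these data in any way. It cannot tell who owns a pledge, so its payments are constants in what follows.

\paragraph*{Player Strategies}
Provider $j$ chooses bonds $x^j=(x_i)_{i\in N_j}\ge0$. The operator of pool $i$ loses $x_i$ if the pool is penalized. Investors lose $(T_i-x_i)^+$, and any excess bond is burned.

Using operators' capital in place of investors' capital costs $K_j(x^j)$. The function $K_j$ is continuous, $K_j(0)=0$, and raising any bond by $\delta$ raises $K_j$ by at least $\kappa\delta$, where $\kappa>0$. If the increase is always at most $\bar\kappa\delta$, we say that marginal costs are at most $\bar\kappa$. The model of~\cite{kkms} suggests one source of this premium. Each additional operator there brings at most $s_{max}$ of its own stake and costs at least $c_{min}$, which gives $\kappa=c_{min}/s_{max}$ if rounding is ignored.

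An operator who refuses a bribe can still earn $(\phi_i-x_i)^+$, and claims the bounty exactly when $x_i<\phi_i$. Its \emph{price} is therefore $p_i=\max\{x_i,\phi_i\}$. We call $z_i=p_i-\phi_i$ the \emph{excess bond} and $u_i=p_i/\sigma_i$ the \emph{ratio} of the pool.

\paragraph*{The Attacker}
A \emph{consensus rule} is a nonempty compact set $\cY\subseteq[0,1]^n$, where $y\in\cY$ means that bribing a fraction $y_i$ of each pool $i$ suffices for an attack. Prices, penalties and bounties apply pro rata. The set $\cY$ may be drawn at random after the bonds are chosen, independently of everything else. The cost of an attack is
\[
D=\min_{y\in\cY}\ \sum_i p_iy_i .
\]
Raising one price by $\delta$ raises $D$ by an amount in $[0,\delta]$. From now on $y$ denotes the minimizer selected by the attacker, using a fixed measurable rule that may be randomized.

The attacker has an independent value $V\in[0,\infty]$ and attacks if $V>D$. Let $g(d)=\Pr[V>d]$ and $\alpha=g(0)$. We assume throughout that $g$ is $L$-Lipschitz on $[0,\infty)$. The quantity $LT^*$ bounds the change in the attack probability when one provider goes from no bonds to bonds that cover its penalties. By \emph{small providers} we mean that $LT^*$ is small relative to $\kappa$, and each theorem states the inequality it needs.

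\paragraph*{Utilities}
Everyone is risk neutral. A provider pays its investors and operators their reservation utilities, so it bears their joint expected loss. This is the penalty less the bribe or bounty received. Averaging over $V$, provider $j$ has cost
\begin{equation}\label{eq:cost}
K_j(x^j)\ +\ g(D)\sum_{i\in N_j:\,x_i\ge\phi_i}(T_i-x_i)^+\,y_i\ +\sum_{i\in N_j:\,x_i<\phi_i}(T_i-\phi_i).
\end{equation}
An operator in the last sum receives $\phi_i$ from either the attacker or the protocol, and its pool is penalized in both cases. This sum is empty when there are no bounties.

\begin{definition}[The Bonding Game]
The cost functions $K_1,\dots,K_k$ are private types, drawn independently from known distributions. Providers choose their bonds simultaneously and may randomize independently. A strategy profile is an \emph{equilibrium} if, almost surely, each $x^j$ minimizes the expectation of~\eqref{eq:cost} given $K_j$. Its attack probability is $\pi=\E g(D)$.
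\end{definition}

Pure and mixed Nash equilibria under complete information are special cases.

\begin{definition}[Stake-Weighted Game]
Let $\ell\in(0,1)$. In the stake-weighted game, $\cY=\{y\in[0,1]^n:\sum_i\sigma_iy_i\ge\ell P\}$. The attacker gives the pools independent uniform labels $\xi_i\in[0,1]$ and orders them lexicographically by their \emph{keys} $c_i=(u_i,\xi_i)$. It bribes stake in this order until it has $\ell P$.
\end{definition}

At most one pool is bribed in part, and none is if the pools have equal size and $\ell n$ is an integer. Section~\ref{sec:whole} forbids partial bribes.

\paragraph*{Objectives}
Participation is $P$. Decentralization is $D$, which is the objective of~\cite{kkms} with nominal pledges replaced by prices and, in the stake-weighted game, with integrality relaxed. \emph{Expenditure} is the expected sum of the costs~\eqref{eq:cost}. Rewards must cover this amount, on top of the costs that do not depend on bonds, for the providers to break even.

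\section{Equilibria under Arbitrary Consensus Rules}
\label{sec:any}

Let $D_0$ be the cost of an attack when $p=\phi$. Let $D^j$ be its cost when only the prices of provider $j$ are lowered to the bounties, and put $\pi_j=\E g(D^j)$. The variable $D^j$ is independent of the type, bonds and labels of provider $j$, and
\begin{equation}\label{eq:sandwich}
g(D)\le g(D^j)\le g(D)+L\,z(N_j).
\end{equation}

\begin{lemma}\label{lem:drop}
If $\kappa>LT^*$, then in every equilibrium and for every $j$,
\[
\kappa\, z(N_j)\le \pi_j\,T(N_j)\ \text{ almost surely,}\qquad\text{and}\qquad \pi_j\le\frac{\kappa\pi}{\kappa-LT^*}.
\]
\end{lemma}

\begin{proof}
Let provider $j$ replace each $x_i$ by $\min\{x_i,\phi_i\}$. The first term of~\eqref{eq:cost} falls by at least $\kappa z(N_j)$ and the third is unchanged. The second was nonnegative and now has expectation at most $\pi_jT(N_j)$. The deviation is not profitable, which gives the first inequality. Combining it with~\eqref{eq:sandwich} gives $\pi_j\le\pi+LT^*\pi_j/\kappa$, which is the second.
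\end{proof}

\begin{theorem}\label{thm:any}
Fix any consensus rule and suppose that $\kappa>LT^*$. In every equilibrium, almost surely,
\[
D_0\ \le\ D\ \le\ D_0+\frac{\pi}{\kappa-LT^*}\,T([n]).
\]
An equilibrium has $\pi=0$ if and only if $V\le D_0$ almost surely. In particular, if $\alpha>0$ and there are no bounties, no equilibrium is attack-free.
\end{theorem}

\begin{proof}
We have $D_0\le D\le D_0+z([n])$, and Lemma~\ref{lem:drop} bounds $z([n])$. If $\pi=0$, then $D=D_0$, so $\Pr[V>D_0]=\pi=0$. Conversely, $D\ge D_0$ gives $\pi\le\Pr[V>D_0]$.
\end{proof}

This theorem leaves room for a market in which occasional attacks sustain skin in the game of order $\pi P/\kappa$. We now show that stake-weighted voting achieves far less.

\section{Equilibria in Stake-Weighted Games}
\label{sec:sqrt}

Fix an equilibrium of a stake-weighted game and define
\[
\gamma=\kappa-\pi-2LT^*.
\]
Let $\xi^j$ be the labels of the pools of provider $j$, and let $\cF_j$ be the information $(K_j,x^j,\xi^j)$. For $i\in N_j$ we call $h_i=\E[y_i\mid\cF_j]$ the \emph{exposure} of pool $i$.

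\subsection{The Structure of Best Responses}

We first show that a provider would not change its bonds after learning how its ties will be broken. For a given type, let $C_j(x)$ be the expected cost of bonds $x$ against the other providers' strategies. Let $C_j(x\mid\xi)$ be this cost when the provider's own labels are fixed to $\xi$, and let $C_j^*=\inf_x C_j(x)$.

\begin{lemma}[Ties]\label{lem:ties}
For all bonds $x$ and distinct labels $\xi$, we have $C_j(x\mid\xi)\ge C_j^*$. Almost surely, $C_j(x^j\mid\xi^j)=C_j^*$.
\end{lemma}

\begin{proof}
Let $\eta>0$ be smaller than every nonzero difference between ratios of provider $j$ under $x$. Raise each bond with $x_i\ge\phi_i$ by $\eta(1+\xi_i)\sigma_i$, and call the result $x'$. Every pool that preceded a raised pool $i$ under $(x,\xi)$ now has a strictly smaller ratio than $i$. Hence $y_i$ does not increase, whatever labels provider $j$ now receives. Neither $g(D)$ nor $(T_i-x_i)^+$ increases, and the third term of~\eqref{eq:cost} is unchanged. Therefore
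\[
C_j^*\le C_j(x')\le C_j(x\mid\xi)+K_j(x')-K_j(x).
\]
Letting $\eta\to0$ proves the first claim. The second follows because the average of $C_j(x^j\mid\xi)$ over $\xi$ is $C_j(x^j)=C_j^*$.
\end{proof}

The next lemma says that a pool that expects to be targeted posts almost no excess bond.

\begin{lemma}[Exposed pools are cheap]\label{lem:cheap}
If $\gamma>0$, then $\pi_j\le\pi+LT^*$ for every $j$, and almost surely $\gamma z_i\le\alpha T_i(1-h_i)$ for every $i$.
\end{lemma}

\begin{proof}
Since $\pi<\kappa-LT^*$, Lemma~\ref{lem:drop} gives $\pi_j\le\pi+LT^*\pi/(\kappa-LT^*)\le\pi+LT^*$.

Let $i\in N_j$ have $z_i>0$. Lower $x_i$ to $\phi_i$ and keep all labels. This saves at least $\kappa z_i$ in capital cost. The attack probability rises by at most $Lz_i$. Every other pool keeps all its predecessors, so its bribed fraction does not increase. The second term of~\eqref{eq:cost} thus rises by at most
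\[
Lz_iT^*+g(D)\big[(T_i-\phi_i)-(T_i-x_i)^+y_i\big]\ \le\ Lz_iT^*+\alpha T_i(1-y_i)+g(D)z_i,
\]
where we used $(T_i-x_i)^+\ge T_i-\phi_i-z_i$. By Lemma~\ref{lem:ties} the change is not profitable conditional on $\cF_j$. By~\eqref{eq:sandwich}, $\E[g(D)\mid\cF_j]\le\pi_j$. Hence
\[
\kappa z_i\le LT^*z_i+\alpha T_i(1-h_i)+(\pi+LT^*)z_i,
\]
which is the claim.
\end{proof}

\subsection{Few Pools Are in Doubt}

The \emph{position} of a key $c$ is the expected stake that precedes it, $t(c)=\sum_i\sigma_i\Pr[c_i<c]$. We write $t_i=t(c_i)$. The following lemma uses only that providers act independently.

\begin{lemma}\label{lem:doubt}
For every measurable $f\ge0$ we have $\sum_i\sigma_i\E f(t_i)=\int_0^Pf(t)\,dt$. Moreover,
\begin{equation}\label{eq:tail}
h_i(1-h_i)\le\min\Big\{\frac14,\ \frac{\|w\|^2}{(t_i-\ell P)^2}\Big\},
\end{equation}
and consequently $\sum_i\sigma_i\,\E[h_i(1-h_i)]\le2\|w\|$.
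\end{lemma}

\begin{proof}
Draw a pool with probability $\sigma_i/P$. Let $(u,\xi)$ be its key, and let $F$ be the distribution function of $u$. Its position divided by $P$ is $F(u-)+\xi\,(F(u)-F(u-))$. Since $\xi$ is uniform and independent of $u$, this variable is uniform on $[0,1]$. This proves the first claim.

Fix $i\in N_j$ and condition on $\cF_j$. Let $Z$ be the total size of the pools preceding $i$, plus an independent uniform variable on $[0,\sigma_i]$. Then $h_i=\Pr[Z<\ell P\mid\cF_j]$. Split both $Z$ and $t_i$ into the contributions of the $k$ providers. The contributions to $Z$ are conditionally independent. For $j'\ne j$, the contribution to $Z$ lies in $[0,w_{j'}]$, and its conditional mean is the contribution to $t_i$. For provider $j$, both contributions lie in $[0,w_j]$. Hence
\[
\E[(Z-t_i)^2\mid\cF_j]\le\|w\|^2.
\]
Markov's inequality bounds $h_i$ by $\|w\|^2/(t_i-\ell P)^2$ when $t_i>\ell P$, and bounds $1-h_i$ by the same quantity when $t_i<\ell P$. This proves~\eqref{eq:tail}. Finally, $\int_{\mathbb R}\min\{1/4,\|w\|^2/s^2\}\,ds=2\|w\|$.
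\end{proof}

\subsection{Putting the Pieces Together}

\begin{theorem}[Square-root law]\label{thm:main}
Consider a stake-weighted game with $\phi_i\le\varphi\sigma_i$ for all $i$. Every equilibrium with $\gamma=\kappa-\pi-2LT^*>0$ satisfies
\[
\E D\ \le\ \varphi\,\ell P+\frac{2\alpha M}{\gamma}\,P\sqrt{\HHI}.
\]
\end{theorem}

\begin{proof}
We have $D=\sum_i\phi_iy_i+\sum_iz_iy_i$, and the first sum is at most $\varphi\ell P$. For $i\in N_j$ the excess bond $z_i$ is determined by $\cF_j$. Lemmas~\ref{lem:cheap} and~\ref{lem:doubt} therefore give
\[
\sum_i\E[z_iy_i]=\sum_i\E[z_ih_i]\le\frac{\alpha M}{\gamma}\sum_i\sigma_i\E[h_i(1-h_i)]\le\frac{2\alpha M\|w\|}{\gamma}.\qedhere
\]
\end{proof}

The $0/1$ objective at the same prices exceeds $D$ by at most the price of one pool, which is at most $(\varphi+\alpha M/\gamma)\max_i\sigma_i$. Nominal pledges do not appear in the bound at all.

\begin{corollary}[Little deterrence]\label{cor:deter}
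Every equilibrium of a stake-weighted game without bounties satisfies
\[
\pi\ \ge\ \min\{\alpha,\ \kappa-2LT^*\}-\sqrt{2\alpha LM\|w\|}.
\]
If $LP$ and $M$ are bounded, then $\pi\ge\min\{\alpha,\kappa\}-O(\HHI^{1/4})$.
\end{corollary}

\begin{proof}
The inequality is immediate if $\gamma\le0$. Otherwise $0\le\alpha-\pi\le L\,\E D$, so Theorem~\ref{thm:main} gives $(\alpha-\pi)\gamma\le2\alpha LM\|w\|$. One of the two factors is at most the square root of this bound. The last claim uses $T^*\le M\|w\|$.
\end{proof}

\subsection{Existence and Tightness}

Costs are discontinuous at ties, so existence needs an argument. We use the following consequence of Reny~\cite[Proposition~5.1 and Corollary~5.2]{reny} and Monteiro and Page~\cite{monteiro}. A game with finitely many players, compact metric action sets and bounded Borel payoffs has a mixed equilibrium if two conditions hold. First, the sum of the payoffs is upper semicontinuous. Second, for every action $a$ of a player and every $\epsilon>0$ there is an action $a'$ such that each profile $b$ of the opponents has a neighbourhood on which $a'$ earns at least the payoff of $(a,b)$ minus $\epsilon$.

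\begin{proposition}\label{prop:exist}
A stake-weighted game with deterministic types, no bounties and $T_i=\sigma_i$ has an equilibrium.
\end{proposition}

\begin{proof}
Restrict ratios to $[0,U]$, where $U\ge2$ and $\kappa U\min_i\sigma_i>P$. Any excluded action costs more than posting no bonds, so an equilibrium of the restricted game suffices. The attacker's order maximizes $\sum_i\sigma_i(1-u_i)^+y_i$ over $y\in[0,1]^n$ with $\sum_i\sigma_iy_i=\ell P$. This maximum is continuous in the bonds, and hence so is the sum of the costs.

For the second condition, let a provider replace each of its ratios by $\min\{u_i+\eta,U\}$, and let the other ratios move by less than $\eta$. Its pools that reach $U$ cause no loss. With the same labels, each of its other pools keeps all its predecessors. The attack probability changes by at most $L\eta P$. Its cost thus rises by at most an amount that tends to zero with $\eta$, uniformly in the opponents' profile.
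\end{proof}

We next compute the best equilibrium value of $\E D$ asymptotically in a symmetric case. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{thm:sharp}
Consider a stake-weighted game with $k$ single-pool providers, $\sigma_i=T_i=1$, $K_i(x)=\kappa x$, no bounties, and $g\equiv\alpha$ with $0<\alpha<\kappa$. Fix a rational $\ell$ and let $k\to\infty$ with $m=\ell k$ an integer. The supremum of $\E D$ over all equilibria is
\[
(1+o(1))\,\sqrt{\ell(1-\ell)k}\ \int_{\mathbb R}\frac{\alpha\,\Phi(s)(1-\Phi(s))}{\kappa-\alpha\Phi(s)}\,ds .
\]
A symmetric equilibrium attains this asymptotic value, although its expected total bond is $(1+o(1))(1-\ell)\alpha k/\kappa$.
\end{theorem}

\begin{proof}
Put $\bar x(h)=\alpha(1-h)/(\kappa-\alpha h)$ and $\psi(h)=h\,\bar x(h)$. The function $\bar x$ decreases strictly from $\alpha/\kappa$ to $0$ on $[0,1]$, and $\kappa\bar x(h)+\alpha(1-\bar x(h))h=\alpha$.

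\emph{Upper bound.} Posting no bond costs at most $\alpha$. By Lemma~\ref{lem:ties}, $\kappa x_i+\alpha(1-x_i)^+h_i\le\alpha$, so $x_i\le\bar x(h_i)$. The probabilities $\Pr[c_j<c]$ are nondecreasing in $c$ and sum to $t(c)$, so they are functions $F_j(t)$ of the position. Thus $h_i=H_i(t_i)$, where $H_i(t)$ is the probability that independent Bernoulli variables with means $F_j(t)$, $j\ne i$, sum to at most $m-1$. Lemma~\ref{lem:doubt} gives
\begin{equation}\label{eq:sharp}
\E D=\sum_i\E[x_ih_i]\le\int_0^k\max_i\psi(H_i(t))\,dt .
\end{equation}
The function $v(t)=\sum_jF_j(t)(1-F_j(t))$ is $1$-Lipschitz, and $v(m)\le\ell(1-\ell)k$ by concavity. Take any sequence of equilibria and pass to a subsequence along which $v(m)/k\to a^2$, where $0\le a\le\sqrt{\ell(1-\ell)}$.

Substitute $t=m+s\sqrt k$. For fixed $s$, the Bernoulli sum has mean within $1$ of $t$ and variance $a^2k+o(k)$, uniformly in $i$. If $a>0$, the Berry--Esseen theorem gives $H_i(t)\to\Phi(-s/a)$ uniformly in $i$. If $a=0$, Chebyshev's inequality gives $\max_i\psi(H_i(t))\to0$ for $s\ne0$. The estimate behind~\eqref{eq:tail} applies to every key, so the integrand is at most $\frac{\alpha}{\kappa-\alpha}\min\{1/4,s^{-2}\}$. By dominated convergence, the right side of~\eqref{eq:sharp} divided by $\sqrt k$ tends to $a\int\psi(\Phi(s))\,ds$. This proves the upper bound.

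\emph{Attainment.} Let $H(q)=\Pr[\mathrm{Bin}(k-1,q)\le m-1]$, which decreases strictly from $1$ to $0$. Each provider draws $q$ uniformly from $[0,1]$ and posts $\bar x(H(q))$. This bond increases continuously and strictly from $0$ to $\alpha/\kappa$, so its exposure is $H(q)$. Every bond in $[0,\alpha/\kappa]$ therefore costs exactly $\alpha$, and larger bonds cost more. This is an equilibrium. In it,~\eqref{eq:sharp} holds with equality and $v(m)=\ell(1-\ell)k$. Finally, $H(q)$ tends to $1$ for $q<\ell$ and to $0$ for $q>\ell$, which gives the expected total bond.
\end{proof}

In this equilibrium the market pays for bonds of order $k$, but the attacker has to compensate only order $\sqrt k$ of them. If all stake is declared as pledge, the ledger meanwhile reports a decentralization of $\ell k$.

\section{Indivisible Pools}
\label{sec:whole}

We now let $\cY=\{y\in\{0,1\}^n:\sum_i\sigma_iy_i\ge\ell P\}$, so that the attacker solves the min-knapsack problem of~\cite{kkms} exactly. Its choice no longer follows an order. A small change in one price may replace much of the optimal set, so the proof of Lemma~\ref{lem:doubt} does not apply. This uncertainty might seem to give every pool a reason to post a bond. We show that it does not survive in equilibrium. Write $\sigma^*=\max_i\sigma_i$.

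\begin{lemma}[Exchange]\label{lem:exchange}
For every $\epsilon\in(0,1]$ there is $\Gamma$, depending only on $\epsilon$, with the following property. Let $A$ and $B$ be disjoint sets of pools, each of total size greater than $\Gamma\sigma^*$. Then there are sets $X$ and $Y$, one inside $A$ and the other inside $B$, and a pool $i\in X$, such that
\[
\sigma(X)\le\sigma(Y)\le\sigma(X)+\epsilon\sigma_i\qquad\text{and}\qquad\sigma(Y)\le\Gamma\sigma_i .
\]
\end{lemma}

\begin{proof}
Let $r=\lceil2/\epsilon\rceil$, $\zeta=\epsilon/(2r^2)$ and $\Gamma=2r^2/\zeta+1$. Divide sizes into classes $(s,(1+\zeta)s]$, where $s=\sigma^*(1+\zeta)^{-e}$ for $e=1,2,\dots$. Call a class \emph{crowded} for a set if it contains at least $r^2$ of its pools. By a geometric sum, the uncrowded classes of a set hold total size at most $2r^2\sigma^*/\zeta$. So the crowded classes of each of $A$ and $B$ hold more than $\sigma^*$. Let $s_A$ and $s_B$ be the lower ends of their highest crowded classes, and assume by symmetry that $s_A\ge s_B$.

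\emph{Case 1: $s_A\ge rs_B$.} Let $X=\{i\}$ for a pool of $A$ in the class of $s_A$. The pools of $B$ in crowded classes each have size at most $2s_B\le\epsilon\sigma_i$, and together they exceed $\sigma_i$. Add them to $Y$ until $\sigma(Y)\ge\sigma_i$.

\emph{Case 2: $s_A<rs_B$.} Dirichlet's approximation theorem gives integers $n_A\in[1,r]$ and $n_B$ with $|n_As_A-n_Bs_B|\le s_B/r$. Then $1\le n_B\le r^2$, and both products are at most $r^2s_B$. Take $n_A$ pools of $A$ from the class of $s_A$ and $n_B$ pools of $B$ from the class of $s_B$. Their totals are at most $2r^2s_B$ and differ by at most $s_B/r+\zeta r^2s_B\le\epsilon s_B$. Let $X$ be the lighter set, $Y$ the other, and $i$ any member of $X$. Since $\sigma_i>s_B$, the claim follows.
\end{proof}

\begin{theorem}\label{thm:whole}
Fix $\ell,M,L,\kappa,\bar\kappa$. Consider a sequence of games with indivisible pools, one pool per provider, no bounties, marginal costs at most $\bar\kappa$, $P=1$ and $\sigma^*\to0$. The attacker may break ties by any rule. Every sequence of equilibria with $\limsup\pi<\kappa$ has $\E D\to0$.
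\end{theorem}

\begin{proof}
Suppose instead that $\E D\ge d>0$ along a subsequence. All statements below concern sufficiently late games in it. Since $T^*\to0$, we have $\gamma\ge\gamma_0$ for a constant $\gamma_0>0$. Let $S$ be the set selected by the attacker, and let $h_i=\Pr[i\in S\mid K_i,x_i]$. The proof of Lemma~\ref{lem:cheap} applies without labels, because a provider has no other pools. Together with Lemma~\ref{lem:drop}, it gives
\begin{equation}\label{eq:basic}
\gamma_0x_i\le M\sigma_i(1-h_i),\qquad \kappa x_i\le(\pi+LT^*)T_i\le(\kappa-\gamma_0)T_i .
\end{equation}
Thus $u_i\le M$ and $T_i-x_i\ge\gamma_0x_i/\kappa$. Also $\kappa d\le M(\pi+LT^*)$, so $\pi$ is bounded away from zero. The Efron--Stein inequality gives $\mathrm{Var}(D)\le M^2\sigma^*$, and hence $\E|g(D)-\pi|\to0$.

\paragraph*{Step 1: Only pools near one ratio are in doubt.}
Let $\theta\in[0,M]$ be an $\ell$-quantile of the ratio of a pool drawn with probability $\sigma_i$. For a set $A$ define
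\[
R(A)=\sum_{i\in A}\sigma_i(u_i-\theta)^++\sum_{i\notin A}\sigma_i(\theta-u_i)^+,
\]
so that $x(A)=\theta\sigma(A)+R(A)-\sum_i\sigma_i(\theta-u_i)^+$. Let $G$ be the shortest prefix, in increasing order of ratio, with $\sigma(G)\ge\ell$. Then $\sigma(G)\le\ell+\sigma^*$. The stake with ratio below $\theta$ has mean at most $\ell$, and the stake with ratio at most $\theta$ has mean at least $\ell$. Both have variance at most $\sigma^*$, so $\E R(G)\to0$.

Since $D\le x(G)\le\theta+R(G)$, we have $\theta\ge d/2$. From $x(S)\le x(G)$ we obtain
\[
\theta(\sigma(S)-\ell)+R(S)\le\theta\sigma^*+R(G).
\]
Hence $\E R(S)\to0$ and $\E|\sigma(S)-\ell|\to0$. Choose positive $\delta\to0$ with $\E R(S)/\delta\to0$, and define
\[
\cB=\{i:|u_i-\theta|\le\delta\},\qquad I=\cB\cap S,\qquad O=\cB\setminus S .
\]
The sets $S\setminus\cB$ and $\{i:u_i<\theta-\delta\}$ differ in stake at most $R(S)/\delta$. The size of the latter set has variance at most $\sigma^*$. It follows that $\E|\sigma(I)-\E\sigma(I)|\to0$. Since $h(1-h)\le\min\{h,1-h\}$, it also follows from~\eqref{eq:basic} that
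\begin{equation}\label{eq:target}
\frac{\gamma_0}{M}\,\E D\le\sum_i\sigma_i\E[h_i(1-h_i)]\le\sum_i\sigma_i\min\{a_i,b_i\}+o(1),
\end{equation}
where $a_i=\Pr[i\in I]$ and $b_i=\Pr[i\in O]$.

\paragraph*{Step 2: Few targeted pools can escape cheaply.}
Fix $\eta\in(0,1)$. Call $i\in I$ \emph{loose} if some set of total size at least $\ell$ that omits $i$ costs less than $D+\eta\sigma_i$. Suppose provider $i$ adds $\eta\sigma_i$ to its bond whenever $i\in\cB$. This costs at most $\bar\kappa\eta\sigma_i$. The pool is then not selected if it was loose or outside $S$, and otherwise its loss does not increase. So
\[
\E\big[(T_i-x_i)\,g(D)\,\mathbf 1\{i\text{ is loose}\}\big]\le\bar\kappa\eta\sigma_i .
\]
For $i\in\cB$ we have $u_i\ge d/4$, and so $T_i-x_i\ge\gamma_0d\sigma_i/(4\kappa)$. Sum over $i$ and use $\E|g(D)-\pi|\to0$. The expected total size of the loose pools is then at most $C\eta+o(1)$, where $C$ does not depend on $\eta$.

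\paragraph*{Step 3: Two plays cannot disagree in both directions.}
Play the equilibrium twice independently, and mark the second play by primes. Let $A$ consist of the pools of $I\cap O'$ that are not loose in the first play. Let $B$ consist of the pools of $I'\cap O$ that are not loose in the second. Take $\epsilon=\eta/(2M)$ in Lemma~\ref{lem:exchange}, and suppose that both sets have total size greater than $\Gamma\sigma^*$. We obtain $X$, $Y$ and $i$.

If $X\subseteq A$, then $(S\setminus X)\cup Y$ has total size at least $\ell$ and omits $i$. In the first play its cost exceeds $D$ by at most
\[
(\theta+\delta)\sigma(Y)-(\theta-\delta)\sigma(X)\le M\epsilon\sigma_i+2\delta\Gamma\sigma_i<\eta\sigma_i .
\]
So $i$ is loose, a contradiction. If $X\subseteq B$, the same argument applies to the second play. By Step~2, the smaller of $\sigma(I\cap O')$ and $\sigma(I'\cap O)$ has expectation at most $2C\eta+o(1)$. As $\eta$ was arbitrary,
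\begin{equation}\label{eq:oneway}
\E\min\{\sigma(I\cap O'),\ \sigma(I'\cap O)\}\to0 .
\end{equation}

\paragraph*{Step 4: The two directions balance.}
Fix $\eta\in(0,1)$ again and let $J=\{i:a_i+b_i\ge\eta\}$. Put $\omega_i=\sigma_i/(a_i+b_i)$ for $i\in J$ and $\omega_i=0$ otherwise. We have
\[
\omega(I\cap O')-\omega(I'\cap O)=\omega(I\cap\cB')-\omega(I'\cap\cB).
\]
The events $\{i\in\cB'\}$ are independent and have probabilities $a_i+b_i$. Given the first play, $\omega(I\cap\cB')$ therefore has mean $\sigma(I\cap J)$ and variance at most $\sigma^*/\eta$. The same holds with the plays exchanged. Moreover, $\E\sigma(I\setminus J)\le\eta$, and $\E|\sigma(I)-\sigma(I')|\to0$ by Step~1. So the displayed difference has expected absolute value at most $2\eta+o(1)$. Using~\eqref{eq:oneway} and $\omega_i\le\sigma_i/\eta$, we get
\[
\sum_{i\in J}\sigma_i\frac{a_ib_i}{a_i+b_i}=\E\,\omega(I\cap O')\le2\eta+o(1).
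\]
Since $\min\{a,b\}\le2ab/(a+b)$, and pools outside $J$ contribute at most $\eta$, the right side of~\eqref{eq:target} is at most $5\eta+o(1)$. For small $\eta$ this contradicts $\E D\ge d$.
\end{proof}

\section{Decentralization and Expenditure with Bounties}
\label{sec:bounty}

Theorem~\ref{thm:any} shows that with small providers, bounties are necessary to eliminate attacks. We now show that the protocol need never pay them.

\begin{theorem}\label{thm:bounty}
Consider a stake-weighted game with any ownership and marginal costs at most $\bar\kappa$. Fix a target $d>0$, set $\phi_i=d\sigma_i/(\ell P)$, and suppose that $\bar\kappa\phi_i<(1-g(d))(T_i-\phi_i)$ for all $i$.
\begin{enumerate}
\item Every profile has $D\ge d$, and no bounty is claimed in any equilibrium.
\item If $V\le d$ almost surely, then posting $x_i=\phi_i$ in every pool is strictly dominant. The equilibrium has $D=d$, $\pi=0$ and expenditure at most $\bar\kappa d/\ell$.
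\item Under any bounties, every profile with $D\ge d$ and $x\ge\phi$ has capital cost at least $\kappa d/\ell$.
\end{enumerate}
\end{theorem}

\begin{proof}
Every ratio is at least $d/(\ell P)$, so $D\ge d$. If $x_i<\phi_i$, raising $x_i$ to $\phi_i$ changes no price. It costs at most $\bar\kappa\phi_i$ and reduces the pool's loss from $T_i-\phi_i$ to at most $g(d)(T_i-\phi_i)$. This is a strict improvement, which proves the first claim. If $g(d)=0$, the second term of~\eqref{eq:cost} always vanishes, so lowering a bond above $\phi_i$ to $\phi_i$ is also a strict improvement. As $\phi([n])=d/\ell$, the second claim follows. For the third, the vector $y_i\equiv\ell$ is feasible, so $D\le\ell\,p([n])=\ell\,x([n])$.
\end{proof}

We close by comparing three systems with the same participation.

\begin{corollary}\label{cor:compare}
Consider stake-weighted games with $T_i=\sigma_i$, $K_j(x^j)=\kappa x(N_j)$ and $g(d)=\alpha(1-d/(\nu P))^+$. Fix the parameters so that $0<\alpha<\kappa$ and $0<\kappa\nu/\ell<\alpha(\ell-\nu)$. In each case below an equilibrium exists, and every equilibrium has the stated values. The second row is asymptotic as $k\to\infty$.
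\begin{center}
\small
\begin{tabular}{|l|c|c|c|}
\hline
 & $\E D/P$ & $\pi$ & Expenditure$/P$\\
\hline
One provider, no bounty & $\nu$ & $0$ & $\kappa\nu/\ell$\\
$k$ equal providers, no bounty & $O(k^{-1/2})$ & $\alpha-O(k^{-1/2})$ & $\ge\alpha\ell-O(k^{-1/2})$\\
Any providers, $\phi_i=\nu\sigma_i/\ell$ & $\nu$ & $0$ & $\kappa\nu/\ell$\\
\hline
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
Without bounties, $x([n])\ge D/\ell$ and $\sum_i(\sigma_i-x_i)^+y_i\ge\ell P-D$. The total cost is therefore at least
\begin{equation}\label{eq:total}
\kappa D/\ell+g(D)(\ell P-D).
\end{equation}
If $D=sP$ with $s<\nu$, this is at least $P[\kappa s/\ell+(1-s/\nu)\alpha(\ell-\nu)]>\kappa\nu P/\ell$. If $D>\nu P$, it also exceeds $\kappa\nu P/\ell$. The bonds $x_i=\nu\sigma_i/\ell$ cost exactly $\kappa\nu P/\ell$. A single provider minimizes total cost, which gives the first row.

For the second row, Proposition~\ref{prop:exist} gives existence. Here $L=\alpha/(\nu P)$ and $\gamma\ge\kappa-\alpha-2\alpha/(\nu k)$, so Theorem~\ref{thm:main} bounds $\E D$. Next, $0\le\alpha-\pi\le L\,\E D$. By~\eqref{eq:total}, expenditure is at least $\pi\ell P-\alpha\,\E D$.

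The third row is Theorem~\ref{thm:bounty} with $d=\nu P$. Its hypothesis reads $\kappa\nu/\ell<1-\nu/\ell$, which holds because $\alpha(\ell-\nu)=\alpha\ell(1-\nu/\ell)$.
\end{proof}

Since $\kappa\nu/\ell<\alpha\ell$, the dispersed market in this example is both less secure and more expensive than a monopoly. The bounty recovers the monopoly's security and cost without concentrating ownership. The first row also shows that Theorem~\ref{thm:any} needs its assumption of small providers.

\section{Conclusion}
\label{sec:conclusion}

We have treated skin in the game as something a market chooses and a ledger cannot verify. With stake-weighted voting, bounded penalties, small providers and attack probability below the cost of capital by a fixed margin, the market supplies only $O(P\sqrt{\HHI})$ beyond what uniform bounties enforce. Rewarding nominal pledge does not change this bound. With small providers, equilibria are attack-free exactly when the bounties alone price out every attacker.

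These are results about a one-period model, and several of its assumptions deserve further study. We ignore reputation and legal liability, which can raise an operator's price at no capital cost. The square-root law assumes fixed weights, independent providers and an attacker who sees the bonds. Random weights are covered only by the weaker bound of Theorem~\ref{thm:any}, and hidden bonds are not covered. For indivisible pools we obtain no rate and treat only single-pool providers. Finally, a bounty works only if the operator can claim it, and trusted hardware or shared custody of keys could remove that option. Designing a bounty that can be claimed by anyone able to sign an attack is a natural next problem.

\end{document}
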